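# Label Embedding Beyond the Welch Bound via Nearly Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Label embedding assigns a vector in $\mathbb R^n$ to each of $C$ classes and trains by least-squares regression onto these vectors. Its irreducible error is controlled by the coherence of the embedding, which is at best of order $n^{-1/2}$. We ask how much of this error remains when the loss need only be nearly quadratic, with condition number $1+\delta$. We determine the best excess risk bound over all such losses and all decoders, up to a factor $O(\log^2 C)$. An excess surrogate risk $\varepsilon$ can guarantee an excess classification risk of order

$$\frac1n+\sqrt\varepsilon+\frac1{\sqrt n}\min\Big\{1,\big(\varepsilon/\delta^2\big)^{1/6}\Big\},$$

and no better. In particular, for every fixed $\delta>0$, the additive term $n^{-1/2}$ can be lowered to $n^{-3/4}$ while the coefficient of $\sqrt\varepsilon$ stays constant, and the exponent $3/4$ is optimal. Under Massart noise with margin $\gamma$, the dimension needed to match the guarantee of the one-hot encoding falls from $\gamma^{-2}$ to $\gamma^{-4/3}$, up to logarithms.

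## 1 Introduction

When the number of classes $C$ is very large, a model with one output per class is expensive to store and train. *Label embedding* instead chooses vectors $g_1,\dots,g_C\in\mathbb R^n$ with $n\ll C$, fits a regression function to the pairs $(x,g_y)$, and decodes its output into a label.

Zhang and Scott (2025) analyzed this method for the squared loss. If the vectors have coherence $\lambda^G$, their theorem implies

$$\mathcal E_{01}\le 2\lambda^G+2\sqrt{\mathcal E_\ell},\tag{1}$$

where $\mathcal E_{01}$ and $\mathcal E_\ell$ are the excess classification and surrogate risks. The second term has the same order as for the one-hot encoding. The first is the price of the reduced dimension, and for $C\ge 2n$ the Welch bound makes it $\Omega(n^{-1/2})$.

The squared loss is attractive because it is smooth and strongly convex. Standard optimization and generalization guarantees use these properties through the condition number, and barely change when that number moves from $1$ to $1.01$. The bound (1), by contrast, relies on the optimal prediction being an exactly linear function of the class probabilities. This suggests a question. *Does the Welch barrier apply to every well-conditioned embedding loss, and if not, what replaces it?*

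We show that the barrier is special to condition number exactly $1$, and we find the optimal bound for condition number $1+\delta$. There is a loss within one percent of a squared loss for which, up to logarithms in the first term,

$$\mathcal E_{01}\lesssim n^{-3/4}+\sqrt{\mathcal E_\ell}.$$

No loss of bounded condition number improves this exponent. Errors between $n^{-3/4}$ and $1/n$ can also be reached, but the required surrogate accuracy then scales with the sixth power of the target error rather than its square. A single loss attains the whole trade-off.

## 2 Related work

### 2.1 Extreme classification and sketching

**Label embedding.** Hsu et al. (2009) embed labels with compressed sensing matrices, and Medini et al. (2019) use the Count-Min sketch of Cormode and Muthukrishnan (2005). Nueve et al. (2024) study the distributions on which a polytope embedding with squared loss is consistent. The closest work to ours is Zhang and Scott (2025). To our knowledge, their additive term $O(\sqrt{\log C/n})$ has the best exponent of $n$ previously known for a smooth, strongly convex surrogate.

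**Linear sketches.** With the squared loss, the optimal prediction is a linear sketch of the class probabilities. A deterministic linear sketch needs $\Omega(\epsilon^{-2})$ rows to estimate all coordinates within $\epsilon$. This is due to Gluskin and to Ganguly; see Nelson et al. (2012), and Li et al. (2018) for nonnegative vectors. The case $\delta=0$ of our lower bound is therefore essentially known, and we borrow its device of projecting basis vectors onto a kernel. We also use the observation of Li et al. (2018) that an expander sketch of a nonnegative vector yields a short list containing all large coordinates.

### 2.2 Excess risk bounds

Excess risk bounds for convex surrogates were developed by Bartlett et al. (2006), among others. Osokin et al. (2017) stress that their constants must be compared under a fixed normalization. Struminsky et al. (2018) exhibit a trade-off between the additive term and the slope for inconsistent quadratic surrogates, and M. Zhang (2026) obtains low-dimensional surrogates for the Jaccard measure by accepting an additive term. Frongillo and Waggoner (2021) show that a square root is unavoidable for smooth, strongly convex losses.

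Ramaswamy and Agarwal (2016) prove that a consistent convex surrogate needs $C-1$ dimensions, by moving the label distribution in directions that leave the minimizer fixed. Our lower bound follows such directions further than nonnegativity allows, repairs the distribution, and estimates the effect of the repair.

Agarwal and Agarwal (2015) obtain coarse probability estimates from quantiles. Since $n$ quantiles determine every class probability within $O(1/n)$, an irreducible error of that order was already available for unrestricted convex losses. Quantile losses are neither smooth nor strongly convex, however. Once the labels are scaled into a bounded interval, neighboring labels are $O(1/C)$ apart, so the constants in the risk bound grow polynomially with $C$. Our bounds depend on $C$ only logarithmically.

## 3 Label embedding with nearly quadratic losses

Section 3.1 collects the matrices we need, Section 3.2 states the problem, and Section 3.3 constructs the loss and its decoder. The main results are in Section 3.4, and their low-noise consequences are in Section 3.5. All proofs appear in the appendix. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $\|\cdot\|$ for the Euclidean norm.

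**Table 1: Notation.**

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $C\ge2$ | Number of classes | $n$ | Embedding dimension |
| $\eta(x)$ | Class probabilities at $x$ | $d(x)$ | Margin at $x$ |
| $\ell$ | Surrogate loss | $\beta$ | Decoder |
| $1+\delta$ | Bound on the condition number | $k$ | Bound on the shortlist size |
| $\mathcal E_{01}$ | Excess classification risk | $\mathcal E_\ell$ | Excess surrogate risk |

### 3.1 Matrix coherence and expansion

A matrix $G$ with unit columns $g_1,\dots,g_C\in\mathbb R^n$ has *coherence* $\lambda^G=\max_{i\ne j}|\langle g_i,g_j\rangle|$. Welch (1974) proved that $(\lambda^G)^2\ge (C-n)/(n(C-1))$. We use two standard random constructions.

**Proposition 1.** *There is an absolute constant $c_1$ such that the following hold for all integers $b,k\ge1$.*

*(a) Some $b\times C$ matrix $M$ with unit columns has coherence at most $c_1\sqrt{\log C/b}$. If $b\ge c_1k\log C$, it can be chosen so that also*

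$$\tfrac12\|z\|^2\le\|Mz\|^2\le2\|z\|^2\quad\text{for every $2k$-sparse } z.\tag{2}$$

*(b) Let $D=\lceil\log_2(4C)\rceil$, and let $\mathcal B$ be a set of $256kD$ buckets. Each label $y$ can be assigned a set $N(y)$ of $D$ buckets so that, with $N(S)=\bigcup_{y\in S}N(y)$,*

$$|N(S)|\ge\tfrac34D|S|\quad\text{whenever } |S|\le k.\tag{3}$$

### 3.2 Problem statement

Let $(X,Y)\sim P$ take values in $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,C\}$, and let $\eta_y(x)=P(Y=y\mid X=x)$. The squared loss of an embedding $G$ is $\ell^G(u,y)=\frac12\|u-g_y\|^2$. Complex embeddings are covered by identifying $\mathbb C^n$ with $\mathbb R^{2n}$.

**Definition 2.** Let $\delta\ge0$. A loss $\ell:\mathbb R^n\times\mathcal Y\to\mathbb R$ is *$\delta$-quadratic* if, for every $y$:

1. the function $u\mapsto\ell(u,y)-\frac12\|u\|^2$ is convex and has a $\delta$-Lipschitz gradient;
2. $\ell(\cdot,y)$ attains the minimum value $0$ at a point $g_y$ with $\|g_y\|\le1$.

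The first condition says that the loss is $1$-strongly convex and $(1+\delta)$-smooth. The second fixes the scale. Together they give

$$\ell^G\le\ell\le(1+\delta)\,\ell^G,$$

so the $0$-quadratic losses are exactly the squared losses. Any loss that is $a$-strongly convex and $a(1+\delta)$-smooth for every label becomes $\delta$-quadratic after rescaling and subtracting constants.

A *decoder* is a measurable map $\beta:\mathbb R^n\to\mathcal Y$. For measurable $f:\mathcal X\to\mathbb R^n$, put

$$\mathcal E_{01}(f)=P\big(\beta(f(X))\ne Y\big)-\inf_hP\big(h(X)\ne Y\big),\qquad 
\mathcal E_\ell(f)=\mathbb E\,\ell(f(X),Y)-\inf_{f'}\mathbb E\,\ell(f'(X),Y),$$

with infima over all measurable functions. We seek the best bound on $\mathcal E_{01}$ in terms of $\mathcal E_\ell$, valid for all $P$ and $f$, that a $\delta$-quadratic loss and a decoder can satisfy.

### 3.3 Learning algorithm

Training minimizes the surrogate risk as usual, so we only have to specify the embedding, the loss and the decoder. Fix $\delta\in(0,1]$ and an integer $1\le k\le c_0n/\log C$, where $c_0>0$ is a small absolute constant.

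The idea is as follows, ignoring logarithms. Labels are hashed into about $k$ buckets, and each bucket has its own embedding of dimension $n/k$. A label lying in buckets of probability $O(1/k)$ suffers interference of only $k^{-1}\sqrt{k/n}=(nk)^{-1/2}$. By expansion, fewer than $k$ labels lack such buckets. For those labels we use an ordinary low-coherence embedding, and we perturb the loss so that a further block of outputs records their interference. The decoder then subtracts it.

**The embedding.** Take $D$, $\mathcal B$ and $N(\cdot)$ from Proposition 1(b). Put $n_0=\lfloor n/4\rfloor$ and $b=\lfloor n/(4|\mathcal B|)\rfloor$. For small $c_0$ we have $n_0\ge c_1k\log C$ and $b\ge1$. Proposition 1(a) provides:

- unit vectors $a_y\in\mathbb R^{n_0}$, whose matrix $M$ satisfies (2) and has coherence at most $\lambda:=c_1\sqrt{\log C/n_0}$;
- unit vectors $w_y\in\mathbb R^b$ with coherence at most $\mu:=\min\{1,c_1\sqrt{\log C/b}\}$.

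A prediction has four blocks $(p,v,s,q)\in\mathbb R^{n_0}\times(\mathbb R^b)^{\mathcal B}\times\mathbb R^{\mathcal B}\times\mathbb R^{n_0}$, and label $y$ has the target

$$g_y^0=\big(a_y,\ \ D^{-1/2}\mathbf 1_{N(y)}\otimes w_y,\ \ D^{-1/2}\mathbf 1_{N(y)},\ \ 0\big).$$

This uses at most $n$ coordinates. Here and below, unused coordinates receive the squared loss with target $0$ and are ignored.

**The loss.** Define the rescaled variables $\xi_r=k\sqrt D\,s_r$ and $\zeta_i=k\langle a_i,q\rangle$, and the compact convex set

$$\Omega=\Big\{(s,q):\ \min_r\xi_r\ge-1,\ \ \sum_r(\xi_r)_+\le kD,\ \ \|q\|\le\tfrac1{4\sqrt k}\Big\}.$$

Let $\sigma_{iy}=\langle a_i,a_y\rangle/\lambda\in[-1,1]$ for $i\ne y$, and $\sigma_{ii}=0$. Put

$$h_{iy}(\zeta)=\sigma_{iy}\zeta+2\sqrt{1+\zeta^2}.$$

Call a pair $(S,T)$ *admissible* if $S\subseteq\mathcal Y$, $|S|\le k$ and $N(S)\subseteq T\subseteq\mathcal B$. Let $\mathcal K$ be the convex hull of the points $(\mathbf 1_S,D^{-1/2}\mathbf 1_T)$ over admissible pairs. Define

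$$\Psi(\omega)=\max_{\nu\in\mathcal K}\Big\{\langle\omega,\nu\rangle-\tfrac12\|\nu\|^2\Big\},\qquad
\omega_y(s,q)=\Big(\big(h_{iy}(\zeta_i)\big)_{i\in\mathcal Y},\ \Big(\frac{\xi_r-40}{\sqrt D}\Big)_{r\in\mathcal B}\Big),$$

and $\psi_y=k^{-2}\,\Psi\circ\omega_y$. Lemma 10 constructs a convex function $\tilde\psi_y$ with $36$-Lipschitz gradient that has the same values and gradients as $\psi_y$ on $\Omega$. With $\tau=\delta/36$, set

$$\ell^0\big((p,v,s,q),y\big)=\tfrac12\big\|(p,v,s,q)-g^0_y\big\|^2+\tau\,\tilde\psi_y(s,q),\qquad
\ell(u,y)=\tfrac19\Big(\ell^0(3u,y)-\min\ell^0(\cdot,y)\Big).\tag{4}$$

Letting one block of a prediction determine what another block measures is familiar from joint elicitation (Fissler and Ziegel, 2016). The difficulty here is to do so with curvature $\delta$, although a single bucket may affect many shortlisted labels at once. We achieve this by projecting onto $\mathcal K$, a size-restricted form of the polytope of the maximum closure problem (Picard, 1976).

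**The decoder.**

> **Algorithm 1: Decoding a prediction $u$.**
>
> 1. Write $3u=(p,v,s,q)$, and replace $(s,q)$ by its Euclidean projection onto $\Omega$.
> 2. Let $H=\{r:\xi_r>20\}$ and $J=\{i:|\zeta_i|>1\}$. Start with $U=J$. While some $i\notin U$ has at least $D/2$ buckets in $H\cup N(U)$, add the smallest such $i$ to $U$.
> 3. Let $\Lambda_i=\{r\in N(i):\xi_r<41\}$. Call $i$ *crowded* if $|\Lambda_i|<D/100$.
> 4. If $i$ is not crowded, set
> $$\hat\eta_i=\frac{\sqrt D}{|\Lambda_i|}\sum_{r\in\Lambda_i}\langle v_r,w_i\rangle.$$
> 5. If $i$ is crowded, let $a_i^\dagger\in\operatorname{span}\{a_j:j\in U\}$ satisfy $\langle a_i^\dagger,a_j\rangle=\mathbf 1_{i=j}$ for $j\in U$, and set
> $$\hat\eta_i=\langle a_i,p\rangle+\lambda\Big(\frac k\tau\langle a_i^\dagger,q\rangle+\frac{2\zeta_i}{\sqrt{1+\zeta_i^2}}\Big).$$
> 6. **Return** the smallest $i$ that maximizes $\hat\eta_i$.

Lemmas 8 and 9 show that $|U|<k$ and that $U$ contains every crowded label. Step 5 is therefore well defined by (2).

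### 3.4 Excess risk bound

Define

$$\Phi(\varepsilon)=\frac1n+\sqrt\varepsilon+\frac1{\sqrt n}\min\Big\{1,\Big(\frac{\varepsilon}{\delta^2}\Big)^{1/6}\Big\},$$

where the minimum is read as $1$ when $\delta=0$.

**Theorem 3.** *Let $C\ge36n$ and $\delta\in[0,1]$.*

*(a) There are a $\delta$-quadratic loss on $\mathbb R^n$ and a decoder such that, for all $P$ and $f$,*

$$\mathcal E_{01}(f)\lesssim(\log C)^2\,\Phi\big(\mathcal E_\ell(f)\big).$$

*(b) For every $\delta$-quadratic loss on $\mathbb R^n$, every decoder and every $\varepsilon\in[0,1]$, there are $P$ and $f$ with*

$$\mathcal E_\ell(f)\le\varepsilon\qquad\text{and}\qquad\mathcal E_{01}(f)\gtrsim\Phi(\varepsilon).$$

**Table 2: Optimal guarantee on $\mathcal E_{01}$, up to logarithms.**

| Excess surrogate risk | Squared loss | Any fixed $\delta>0$ |
|---|---|---|
| $n^{-1}\le\varepsilon\le1$ | $\sqrt\varepsilon$ | $\sqrt\varepsilon$ |
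| $n^{-3/2}\le\varepsilon\le n^{-1}$ | $n^{-1/2}$ | $\sqrt\varepsilon$ |
| $n^{-3}\le\varepsilon\le n^{-3/2}$ | $n^{-1/2}$ | $n^{-1/2}\varepsilon^{1/6}$ |
| $\varepsilon\le n^{-3}$ | $n^{-1/2}$ | $n^{-1}$ |

Theorem 3 rests on two sharper statements. The first analyzes the construction of Section 3.3. Part (a) follows by combining it over all dyadic $k$.

**Theorem 4.** *For $\delta\in(0,1]$ and $1\le k\le c_0n/\log C$, the loss (4) is $\delta$-quadratic. With the decoder of Algorithm 1, for all $P$ and $f$,*

$$\mathcal E_{01}(f)\lesssim\min\Big\{\frac1k,\frac{\log C}{\sqrt{nk}}\Big\}+\Big(1+\frac k\delta\sqrt{\frac{\log C}n}\Big)\sqrt{\mathcal E_\ell(f)}.$$

The second holds for every $\delta\ge0$, so a larger constant condition number does not change the exponents.

**Theorem 5.** *Let $C\ge36n$ and $0<\gamma\le1/(26\sqrt n)$. For every $\delta$-quadratic loss on $\mathbb R^n$ and every decoder, there are $P$ and $f$ with*

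$$\mathcal E_{01}(f)\ge\gamma,\qquad\mathcal E_\ell(f)\lesssim\delta^2(1+\delta)^4\,n^3\gamma^6.$$

*Under this $P$, the most likely label exceeds every other label in probability by at least $\gamma$. If $\gamma\le1/(324n)$, then $\mathcal E_\ell(f)=0$.*

These results also determine the best bound of the form (1). Let $\epsilon^*(A)$ be the infimum of those $\epsilon$ for which some $\delta$-quadratic loss on $\mathbb R^n$ and some decoder satisfy $\mathcal E_{01}\le\epsilon+A\sqrt{\mathcal E_\ell}$ for all $P$ and $f$.

**Corollary 6.** *There is an absolute constant $A_0$ such that, for $A\ge A_0$, $\delta\in(0,1]$ and $C\ge36n$,*

$$\frac1n+\min\Big\{\frac1{\sqrt n},\frac1{n^{3/4}\sqrt{\delta A}}\Big\}\ \lesssim\ \epsilon^*(A)\ \lesssim\ \frac{\log C}n+\min\Big\{\sqrt{\frac{\log C}n},\frac{(\log C)^{5/4}}{n^{3/4}\sqrt{\delta A}}\Big\}.$$

*The upper bound holds for all $C\ge2$.*

Thus the departure from the squared loss and the coefficient $A$ matter only through their product. Up to logarithms, the Welch barrier persists while $\delta A\le n^{-1/2}$. The additive term is $n^{-3/4}$ at $\delta A=1$, and it reaches $1/n$ at $\delta A=\sqrt n$.

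### 3.5 Improvement under low noise

Let $d(x)$ be the gap between the largest entry of $\eta(x)$ and the largest strictly smaller entry, with $d(x)=1$ if there is none. The distribution $P$ satisfies the *Massart condition with margin $\gamma$* if $d(X)\ge\gamma$ almost surely.

Under this condition, the one-hot encoding with squared loss satisfies $\mathcal E_{01}\le(4/\gamma)\mathcal E_\ell$. Zhang and Scott (2025) obtain a linear bound when $\lambda^G<\gamma/(2-\gamma)$, which a random embedding achieves in dimension $O(\gamma^{-2}\log C)$.

Let $n^*$ be the least dimension in which some $\delta$-quadratic loss and decoder satisfy

$$\mathcal E_{01}(f)\le\frac{A^2}\gamma\,\mathcal E_\ell(f)\tag{5}$$

for all $f$ and all $P$ with margin $\gamma$.

**Corollary 7.** *Let $A\ge2A_0$ and $\gamma,\delta\in(0,1]$, and put*

$$\bar n=\gamma^{-1}+\min\big\{\gamma^{-2},\ \gamma^{-4/3}(\delta A)^{-2/3}\big\}.$$

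*Then $\min\{C,\bar n\}\lesssim n^*\lesssim(\log C)^{5/3}\,\bar n$.*

For fixed $\delta$ and $A$, and $C\ge\gamma^{-4/3}$, the dimension $\gamma^{-4/3}$ is therefore necessary and, up to logarithms, sufficient.

## 4 Conclusion and future work

We determined the optimal excess risk bound for label embedding with a well-conditioned loss, up to logarithmic factors. The Welch rate $n^{-1/2}$ depends on the loss being almost exactly quadratic. Any fixed relaxation lowers the irreducible error to $1/n$ and extends the one-hot guarantee down to errors of $n^{-3/4}$, with a sixth-root law in between.

Two questions remain open here: the exact dependence on $\log C$, and the corresponding trade-off for smooth losses that are not strongly convex.

## 5 Limitations

Our results concern worst-case population risks. The constants are large and unoptimized, and we report no experiments, so we do not claim an improvement at practical values of $n$. Algorithm 1 is not a nearest-neighbor rule. Outside $\Omega$ the loss is defined through a convex conjugate, and we make no claim about the cost of evaluating it.

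## A Proofs

For a probability vector $\eta$, let $\ell_\eta=\sum_y\eta_y\ell(\cdot,y)$. Let $\Gamma(\eta)$ be its unique minimizer, and put $E(u,\eta)=\ell_\eta(u)-\ell_\eta(\Gamma(\eta))$. The first condition of Definition 2 alone gives the standard inequalities

$$\tfrac12\|u-\Gamma(\eta)\|^2\le E(u,\eta)\le\tfrac12\|\nabla\ell_\eta(u)\|^2,\qquad
\|u-\Gamma(\eta)\|\le\|\nabla\ell_\eta(u)\|\le(1+\delta)\|u-\Gamma(\eta)\|.\tag{6}$$

In particular $\Gamma$ is continuous, so $\mathcal E_\ell(f)=\mathbb E\,E(f(X),\eta(X))$. We also have $\mathcal E_{01}(f)=\mathbb E[\max_i\eta_i(X)-\eta_{\beta(f(X))}(X)]$.

Suppose a Borel estimate $\hat\eta(u)$ satisfies

$$\|\hat\eta(u)-\eta\|_\infty\le\epsilon+A\sqrt{E(u,\eta)}\quad\text{for all } u,\eta.\tag{7}$$

Decoding to its largest coordinate loses at most twice the left side. By Jensen's inequality,

$$\mathcal E_{01}(f)\le2\epsilon+2A\sqrt{\mathcal E_\ell(f)}.\tag{8}$$

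For example, the squared loss of a matrix $G$ from Proposition 1(a) has $\Gamma(\eta)=G\eta$, and $\hat\eta=G^\top u$ satisfies (7) with $\epsilon=c_1\sqrt{\log C/n}$ and $A=\sqrt2$. We call this the *plain* loss.

### A.1 Proof of Proposition 1

(a) Let $M$ have independent uniform entries in $\{\pm b^{-1/2}\}$. By Hoeffding's inequality, its coherence exceeds $c_1\sqrt{\log C/b}$ with probability at most $C^{2-c_1^2/2}$.

For a fixed support of size at most $2k$, Lemma 5.1 of Baraniuk et al. (2008) gives $\frac34\|z\|\le\|Mz\|\le\frac54\|z\|$ for all $z$ on that support, except with probability $2\cdot48^{2k}e^{-cb}$, where $c>0$ is absolute. At most $C^{2k}$ supports need to be considered. For large $c_1$, each of the two failure probabilities is below $1/2$.

(b) Arrange $\mathcal B$ in $D$ rows of $256k$ buckets. Let each label choose one uniform bucket in each row, independently. For a fixed $S$ of size $j\le k$, reveal its $Dj$ choices in order. Each repeats an earlier choice with conditional probability at most $1/256$. More than $Dj/4$ repeats therefore occur with probability at most $2^{Dj}256^{-Dj/4}\le(4C)^{-j}$. Summing over $S$ gives at most $\sum_{j\ge1}4^{-j}<1$. ∎

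### A.2 Proof of Theorem 4

We will use the elementary bounds

$$h_{iy}\ge\sqrt3,\qquad h_{iy}(\zeta)\le4\ \text{ for }|\zeta|\le1,\qquad|h_{iy}'|\le3,\qquad0\le h_{iy}''\le2.\tag{9}$$

The function $\Psi$ is convex, and its gradient is the Euclidean projection onto $\mathcal K$, which is $1$-Lipschitz. Write the projection of $\omega_y(s,q)$ as $\nu=(\alpha,D^{-1/2}\chi)$. Here $\alpha\in[0,1]^{\mathcal Y}$ and $\chi\in[0,1]^{\mathcal B}$ depend on $y$ and $(s,q)$. The chain rule gives

$$\nabla_s\psi_y=\frac{\chi}{k\sqrt D},\qquad\nabla_q\psi_y=\frac1k\sum_i\alpha_i\,h'_{iy}(\zeta_i)\,a_i.\tag{10}$$

For $(s,q)\in\Omega$, define $H$, $J$, $U$ and the crowded labels as in Algorithm 1. None of these depends on $y$.

**Lemma 8.** *For $(s,q)\in\Omega$, we have $|U|<k$.*

*Proof.* The definition of $\Omega$ gives $|H|\le kD/20$. If $J'\subseteq J$ and $|J'|\le k$, then (2) gives

$$|J'|\le\sum_{i\in J'}\zeta_i^2\le2k^2\|q\|^2\le k/8.$$

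Hence $|J|\le k/8$. Each label added to $U$ enlarges $H\cup N(U)$ by at most $D/2$. At any stage with $|U|\le k$, (3) therefore gives

$$\tfrac34D|U|\le|N(U)|\le|H|+D|J|+\tfrac12D|U|,$$

so $|U|\le0.7k$. Since $U$ grows one label at a time, its size never reaches $k$. ∎

**Lemma 9.** *For $(s,q)\in\Omega$ and every $y$, the vector $\alpha$ is supported on $U$, and $\alpha_i=1$ for every crowded $i$.*

*Proof.* The projection $\nu$ maximizes the linear functional $\langle\omega_y-\nu,\cdot\rangle$ over $\mathcal K$. Write $\nu$ as a convex combination, with positive weights, of points of admissible pairs. Each pair $(S,T)$ that occurs must maximize

$$F(S,T)=\sum_{i\in S}\big(h_{iy}(\zeta_i)-\alpha_i\big)+\frac1D\sum_{r\in T}(\xi_r-40-\chi_r)$$

over admissible pairs. It suffices to show that each such $S$ lies in $U$ and contains every crowded label.

Let $S'=S\setminus U$ and $T'=N(S')\setminus(H\cup N(U))$. Each label of $S'$ has fewer than $D/2$ buckets in $H\cup N(U)$. By (3), $|T'|\ge D|S'|/4$. The pair $(S\cap U,\,T\setminus T')$ is admissible, because $T'$ is disjoint from $N(U)$. Labels in $S'$ have $|\zeta_i|\le1$, and buckets in $T'$ have $\xi_r\le20$. By (9),

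$$F(S\cap U,\,T\setminus T')-F(S,T)\ge-4|S'|+\frac{20}D|T'|\ge|S'|.$$

Maximality forces $S'=\emptyset$.

Now suppose that $i\notin S$ is crowded. Since $|S|\le|U|<k$, the pair $(S\cup\{i\},\,T\cup N(i))$ is admissible. The quantity $\xi_r-40-\chi_r$ is nonnegative on $N(i)\setminus\Lambda_i$ and at least $-42$ on $\Lambda_i$. Passing to this pair increases $F$ by at least $\sqrt3-1-42/100>0$, a contradiction. ∎

**Lemma 10.** *There is a convex function $\tilde\psi_y$ on $\mathbb R^{\mathcal B}\times\mathbb R^{n_0}$, with $36$-Lipschitz gradient, whose values and gradients on $\Omega$ equal those of $\psi_y$.*

*Proof.* We drop the index $y$. Take $o=(s,q)$ and $\bar o=(\bar s,\bar q)$ in $\Omega$, and mark quantities at $\bar o$ with a bar. Let $\theta_i=h_i'(\bar\zeta_i)-h_i'(\zeta_i)$ and

$$B=\psi(\bar o)-\psi(o)-\langle\nabla\psi(o),\bar o-o\rangle.$$

A convex function on a Euclidean space with $L$-Lipschitz gradient exceeds its linearization by at least $1/(2L)$ times the squared change in its gradient. Apply this first to $\Psi$ with $L=1$, and then to each $h_i$ with $L=2$, using $\alpha_i\ge0$. We obtain

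$$k^2B\ge\tfrac12\|\bar\alpha-\alpha\|^2+\tfrac1{2D}\|\bar\chi-\chi\|^2+\tfrac14\sum_i\alpha_i\theta_i^2.$$

By Lemmas 8 and 9, $\alpha$ and $\bar\alpha$ are together supported on fewer than $2k$ labels. So (10), (2) and (9) give

$$\begin{aligned}
k^2\|\nabla\psi(\bar o)-\nabla\psi(o)\|^2
&\le\tfrac1D\|\bar\chi-\chi\|^2+2\sum_i\big((\bar\alpha_i-\alpha_i)h_i'(\bar\zeta_i)+\alpha_i\theta_i\big)^2\\
&\le\tfrac1D\|\bar\chi-\chi\|^2+36\|\bar\alpha-\alpha\|^2+4\sum_i\alpha_i\theta_i^2.
\end{aligned}$$

Comparing the two displays,

$$B\ge\tfrac1{72}\|\nabla\psi(\bar o)-\nabla\psi(o)\|^2\quad\text{for all } o,\bar o\in\Omega.\tag{11}$$

This is the smooth convex extension condition of Taylor et al. (2017) and Azagra and Mudarra (2017). We include the short argument. Put

$$\Theta(z)=\max_{\bar o\in\Omega}\Big\{\langle z,\bar o\rangle-\psi(\bar o)+\tfrac1{72}\|z-\nabla\psi(\bar o)\|^2\Big\}.$$

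This function is finite and $\frac1{36}$-strongly convex, so its conjugate $\tilde\psi=\Theta^*$ is convex with $36$-Lipschitz gradient. Fix $o\in\Omega$ and $z_0=\nabla\psi(o)$. By (11), the maximum defining $\Theta(z_0)$ is attained at $\bar o=o$. Hence $\Theta(z_0)=\langle z_0,o\rangle-\psi(o)$, and $\Theta(z)\ge\Theta(z_0)+\langle z-z_0,o\rangle$ for all $z$. Thus $o\in\partial\Theta(z_0)$, which gives $\nabla\tilde\psi(o)=z_0$ and $\tilde\psi(o)=\psi(o)$. ∎

It follows that $\ell^0$ satisfies the first condition of Definition 2, and hence (6). Fix $\eta$, and let $u^*=(p^*,v^*,s^*,q^*)$ minimize $\ell^0_\eta$. The *load* of bucket $r$ is $L_r=\sum_{y:\,r\in N(y)}\eta_y$, so that $\sum_rL_r=D$.

**Lemma 11.** *We have*

$$p^*=M\eta,\qquad v_r^*=D^{-1/2}\sum_{y:\,r\in N(y)}\eta_yw_y,\qquad(s^*,q^*)\in\Omega,\qquad kL_r-\tau\le\xi_r^*\le kL_r.$$

*Moreover, $\ell$ is $\delta$-quadratic.*

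*Proof.* The blocks $p$ and $v$ carry only the squared loss, which gives the first two formulas. Consider the continuous map

$$(s,q)\mapsto\big(D^{-1/2}(L_r)_r,\ 0\big)-\tau\sum_y\eta_y\nabla\psi_y(s,q)$$

on $\Omega$. By (10), every image point has $\xi_r\in[kL_r-\tau,kL_r]$. By (2), (9) and Lemmas 8 and 9, its $q$-block has norm at most $3\sqrt2\,\tau/\sqrt k\le1/(4\sqrt k)$. So the map sends $\Omega$ into itself, and Brouwer's theorem gives a fixed point. By Lemma 10, the $(s,q)$-gradient of $\ell^0_\eta$ vanishes there. The fixed point is therefore $(s^*,q^*)$.

When $\eta$ is a point mass, $\|p^*\|=\|v^*\|=1$ and $\|q^*\|\le1/4$. Also $\|s^*\|\le1+\tau\sqrt{|\mathcal B|}/(k\sqrt D)\le3/2$. Thus $\|u^*\|\le3$. The rescaling in (4) moves the minimizer into the unit ball and preserves the first condition of Definition 2. ∎

**Lemma 12.** *The estimate in Algorithm 1 satisfies, for all $u$ and $\eta$,*

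$$\|\hat\eta-\eta\|_\infty\le\frac{42\mu}k+\Big(20+\frac{102k\lambda}\delta\Big)\|3u-u^*\|.$$

*Proof.* Let $\tilde u=(p,v,s,q)$ be the point after step 1, and let $\varrho=\|\tilde u-u^*\|$. Since $(s^*,q^*)\in\Omega$, we have $\varrho\le\|3u-u^*\|$.

Suppose $i$ is not crowded. For $r\in\Lambda_i$, Lemma 11 and $\xi_r<41$ give

$$\big|\sqrt D\langle v_r^*,w_i\rangle-\eta_i\big|\le\mu L_r\le\frac{\mu(\xi_r^*+1)}k\le\frac{42\mu}k+\sqrt D\,|s_r-s_r^*|.$$

Average over $\Lambda_i$, and use the Cauchy–Schwarz inequality with $D/|\Lambda_i|\le100$:

$$|\hat\eta_i-\eta_i|\le\frac{42\mu}k+\frac{\sqrt D}{|\Lambda_i|}\sum_{r\in\Lambda_i}\big(|s_r-s_r^*|+\|v_r-v_r^*\|\big)\le\frac{42\mu}k+20\varrho.$$

Suppose $i$ is crowded. For every $y$, Lemma 9 says that $\alpha$ is supported on $U$ and that $\alpha_i=1$. By (10),

$$\big\langle a_i^\dagger,\nabla_q\ell^0_\eta(\tilde u)\big\rangle=\langle a_i^\dagger,q\rangle+\frac\tau k\Big(\sum_y\eta_y\sigma_{iy}+\frac{2\zeta_i}{\sqrt{1+\zeta_i^2}}\Big).$$

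Since $\lambda\sum_y\eta_y\sigma_{iy}=\langle a_i,p^*\rangle-\eta_i$, this rearranges to

$$\hat\eta_i-\eta_i=\langle a_i,p-p^*\rangle+\frac{k\lambda}\tau\big\langle a_i^\dagger,\nabla_q\ell^0_\eta(\tilde u)\big\rangle.$$

By (2), $\|a_i^\dagger\|^2=\big((M_U^\top M_U)^{-1}\big)_{ii}\le2$, where $M_U$ consists of the columns indexed by $U$. By (6), $\|\nabla\ell^0_\eta(\tilde u)\|\le2\varrho$. Hence $|\hat\eta_i-\eta_i|\le(1+72\sqrt2\,k\lambda/\delta)\varrho$. ∎

*Proof of Theorem 4.* The loss is $\delta$-quadratic by Lemma 11. The estimate $\hat\eta$ is Borel, because it is continuous on each of finitely many Borel pieces. Since $\Gamma(\eta)=u^*/3$, (6) gives $\|3u-u^*\|\le3\sqrt{2E(u,\eta)}$. Also $b\gtrsim n/(k\log C)$ and $n_0\gtrsim n$. Lemma 12 therefore yields (7) with

$$\epsilon\lesssim\min\Big\{\frac1k,\frac{\log C}{\sqrt{nk}}\Big\},\qquad A\lesssim1+\frac k\delta\sqrt{\frac{\log C}n}.\tag{12}$$

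Now apply (8). ∎

### A.3 Proof of Theorem 5

Put $\kappa=(1+\delta)(2+\delta)$. Since $\|g_y\|\le1$, (6) gives $\|\Gamma(\eta)\|\le\|\nabla\ell_\eta(0)\|\le1+\delta$. Consequently

$$\|\nabla\ell(\Gamma(\eta),y)\|\le\kappa\quad\text{for all }\eta\text{ and } y.\tag{13}$$

Let $m=36n$ and $t=3\gamma$, so that $mt^2\le1/2$. All distributions below are supported on the first $m$ labels. Let $u_0$ be the minimizer for the uniform distribution on these labels, and let $V_y=\nabla\ell(u_0,y)$. Then $\sum_{y\le m}V_y=0$.

**A direction that the gradients at $u_0$ do not detect.** Let $Q$ be the orthogonal projection of $\mathbb R^m$ onto the span of the all-ones vector and the rows of $[V_1,\dots,V_m]$. Its trace is at most $n+1$. Its two smallest diagonal entries, say $Q_{ii}$ and $Q_{jj}$, are therefore at most $(n+1)/(m-1)<1/16$. Put $z=(I-Q)(e_i-e_j)$. Then

$$\sum_yz_y=0,\qquad\sum_yz_yV_y=0,\qquad\|z\|^2\le2.\tag{14}$$

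From $|Q_{yy'}|\le\sqrt{Q_{yy}Q_{y'y'}}$ we get $z_i\ge7/8$, $z_j\le-7/8$, and $|z_y|\le1/2$ for all other $y$.

**Two distributions.** Let $\pi_y=\big(t|z_y|-\frac1{2m}\big)_+$ and $W=\sum_y\pi_y$. The inequality $(a-c)_+\le a^2/(4c)$, valid for $c>0$, gives

$$W\le\tfrac m2\,t^2\|z\|^2\le mt^2\le\tfrac12.$$

Define

$$\eta_y^\pm=\frac{1-W}m+\pi_y\pm tz_y\qquad(y\le m).$$

These vectors sum to one. They are nonnegative because $(1-W)/m\ge1/(2m)$.

For $y\le m$ other than $i$ and $j$, we have $\pi_i\ge\pi_y$, so $\eta_i^+-\eta_y^+\ge3t/8$. Since $\pi_j+tz_j\le0$, we also have $\eta^+_i-\eta^+_j\ge7t/8$. Labels beyond $m$ have probability zero. So $i$ leads every other label by at least $\gamma$ under $\eta^+$. Symmetrically, $j$ leads by at least $\gamma$ under $\eta^-$.

**One prediction is nearly optimal for both.** Let $u=\Gamma(\eta^+)$. By (6), (13) and (14),

$$\|u-u_0\|\le\|\nabla\ell_{\eta^+}(u_0)\|=\Big\|\sum_y\pi_yV_y\Big\|\le\kappa W.$$

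Write $\rho_y=\ell(\cdot,y)-\frac12\|\cdot\|^2$, whose gradient is $\delta$-Lipschitz. Using $\nabla\ell_{\eta^+}(u)=0$ and then (14),

$$\nabla\ell_{\eta^-}(u)=-2t\sum_yz_y\nabla\ell(u,y)=-2t\sum_yz_y\big(\nabla\rho_y(u)-\nabla\rho_y(u_0)\big).$$

Since $\|z\|_1\le\sqrt{2m}$, this vector has norm at most $2t\sqrt{2m}\,\delta\kappa W$. By (6),

$$E(u,\eta^+)=0,\qquad E(u,\eta^-)\le4\delta^2\kappa^2mt^2W^2\le4\delta^2\kappa^2m^3t^6.$$

If $\gamma\le1/(324n)$, then $t|z_y|\le\sqrt2/(3m)<1/(2m)$ for all $y$. In that case $W=0$ and $E(u,\eta^-)=0$.

The label $\beta(u)$ differs from at least one of $i$ and $j$. Take $f\equiv u$, and take $\eta(x)\equiv\eta^+$ if $\beta(u)\ne i$ and $\eta(x)\equiv\eta^-$ otherwise. ∎

### A.4 Proof of the main theorem

*Proof of Theorem 3(a).* For $\delta=0$, use the plain loss. If $n$ is at most a constant times $\log^2C$, the claim is trivial because $\Phi\ge1/n$. Assume neither case holds.

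Let $Z=2+\lceil\log_2n\rceil\lesssim\log C$ and $n'=\lfloor n/Z\rfloor$. In dimension $n'$, take the plain loss, and take the loss (4) for each power of two $k\le c_0n'/\log C$. There are at most $Z$ such losses $\ell_j$, and the largest $k$ satisfies $k_{\max}\gtrsim n/\log^2C$. On disjoint blocks of coordinates, put

$$\ell(u,y)=\frac1Z\sum_j\ell_j\big(\sqrt Z\,u_j,\,y\big).$$

This loss is $\delta$-quadratic, and the conditional excess risk of $\ell_j$ at $\sqrt Zu_j$ is at most $ZE(u,\eta)$. Each block thus supplies an estimate $\hat\eta^j$ that satisfies (7) for $\ell$, with some constants $(\epsilon_j,A_j)$. For the plain block, $\epsilon_j\lesssim\log C/\sqrt n$ and $A_j\lesssim\sqrt{\log C}$. For the block with parameter $k$, (12) gives

$$\epsilon_j\lesssim\min\Big\{\frac1k,\frac{(\log C)^{3/2}}{\sqrt{nk}}\Big\},\qquad A_j\lesssim(\log C)^{3/2}\Big(1+\frac k{\delta\sqrt n}\Big).$$

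We combine the estimates in the manner of Lepski (1991). Let $\hat\varrho$ be the least $\varrho\ge0$ for which the closed cubes with centers $\hat\eta^j$ and radii $\epsilon_j+A_j\varrho$ have a common point. Let $\hat\eta$ be the lower corner of their intersection. Both are Borel functions of $u$.

At $\varrho=\sqrt{E(u,\eta)}$ every cube contains $\eta$, so $\hat\varrho\le\sqrt{E(u,\eta)}$. Hence $\hat\eta$ satisfies (7) with constants $(2\epsilon_j,2A_j)$ for every $j$. Writing $\varepsilon=\mathcal E_\ell(f)$, (8) gives

$$\mathcal E_{01}(f)\le4\min_j\big(\epsilon_j+A_j\sqrt\varepsilon\big).$$

If $\varepsilon\ge\delta^2$, the plain block proves the claim. Otherwise let $k^*=(\delta^2/\varepsilon)^{1/3}\in(1,\infty]$, and use the largest available $k\le k^*$. Then

$$\frac{k\sqrt\varepsilon}{\delta\sqrt n}\le\frac1{\sqrt{nk^*}}=\frac1{\sqrt n}\Big(\frac\varepsilon{\delta^2}\Big)^{1/6}.$$

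Either $k>k^*/2$, in which case $\epsilon_j\lesssim(\log C)^{3/2}/\sqrt{nk^*}$, or $k=k_{\max}$, in which case $\epsilon_j\lesssim\log^2C/n$. In both cases $\epsilon_j+A_j\sqrt\varepsilon\lesssim(\log C)^2\Phi(\varepsilon)$. ∎

*Proof of Theorem 3(b).* It suffices to attain each nonzero term of $\Phi(\varepsilon)$ separately, up to a constant. Theorem 5 with $\gamma=1/(324n)$ gives the first term. It gives the third when $\gamma$ is a small constant times $n^{-1/2}\min\{1,(\varepsilon/\delta^2)^{1/6}\}$.

For the second term, let $t=\sqrt{\varepsilon/18}$, and put

$$\eta^\pm=\Big(\frac{1\pm t}2,\frac{1\mp t}2,0,\dots,0\Big),\qquad u=\Gamma\big(\tfrac12,\tfrac12,0,\dots,0\big).$$

By (13), $\|\nabla\ell_{\eta^\pm}(u)\|\le\kappa t\le6t$, so $E(u,\eta^\pm)\le\varepsilon$. Under at least one of $\eta^\pm$, the label $\beta(u)$ falls short of the most likely label by $t$ or more. ∎

### A.5 Proofs of the corollaries

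*Proof of Corollary 6.* Suppose that $\mathcal E_{01}\le\epsilon+A\sqrt{\mathcal E_\ell}$ always holds. Theorem 5 gives $\epsilon\ge1/(324n)$. It also gives

$$\gamma\le\epsilon+c\,\delta A\,n^{3/2}\gamma^3\qquad\text{for }0<\gamma\le1/(26\sqrt n),$$

with $c$ absolute. Take $\gamma$ to be a small constant times $\min\{n^{-1/2},n^{-3/4}(\delta A)^{-1/2}\}$. The last term is then at most $\gamma/2$, which proves the lower bound.

For the upper bound, let $\lambda_n=\sqrt{\log C/n}$, and let $c'\ge2$ be the implied constant in Theorem 4. Put

$$A_0=2c',\qquad k^*=\frac{\delta A}{2c'\lambda_n},\qquad k_{\max}=\Big\lfloor\frac{c_0n}{\log C}\Big\rfloor.$$

If $k_{\max}=0$, the claim is trivial. The plain loss always gives $\epsilon^*(A)\lesssim\lambda_n$. If $k^*<1$, then $\lambda_n\lesssim\lambda_n^{3/2}/\sqrt{\delta A}$, so the plain loss suffices. Otherwise apply Theorem 4 with $k=\min\{\lfloor k^*\rfloor,k_{\max}\}$. The coefficient of $\sqrt{\mathcal E_\ell}$ is at most $c'+A/2\le A$, and the additive term is at most a constant times

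$$\frac{\log C}n+\frac{(\log C)^{5/4}}{n^{3/4}\sqrt{\delta A}}.$$

Use the better of this loss and the plain loss. ∎

*Proof of Corollary 7.* Let $n$ be a sufficiently large constant times $(\log C)^{5/3}\bar n$, rounded up. The upper bound of Corollary 6 gives a loss and decoder with $\mathcal E_{01}\le\gamma/2+(A/2)\sqrt{\mathcal E_\ell}$. Applying this to constant $\eta(\cdot)$ and $f$ shows that the regret $r=\max_i\eta_i-\eta_{\beta(u)}$ satisfies

$$r\le\frac\gamma2+\frac A2\sqrt{E(u,\eta)}.$$

Under the margin condition, either $r=0$ or $r\ge\gamma$. In the second case $r\le A\sqrt{E(u,\eta)}$, so $r\le r^2/\gamma\le A^2E(u,\eta)/\gamma$. Taking expectations gives (5).

Conversely, suppose that (5) holds in dimension $n\le C/36$. The last assertion of Theorem 5 forces $n>1/(324\gamma)$. In addition, either $n>(26\gamma)^{-2}$, or Theorem 5 applies and gives $\gamma\lesssim(A^2/\gamma)\,\delta^2n^3\gamma^6$. The latter means $n\gtrsim\gamma^{-4/3}(\delta A)^{-2/3}$. Hence $n\gtrsim\bar n$. ∎
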